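# Learning from Partial Labels with the Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiclass learning from candidate label sets when no classifier in the given class is perfect. The analysis of Cour, Sapp and Taskar guarantees an error of at most $1/(1-\varepsilon)$ times the best in the class, where $\varepsilon$ is the ambiguity degree, plus a term of order $m^{-1/2}$ for $m$ examples. We show that a learner confined to the class can improve neither the factor nor the rate, and that a randomized classifier can improve each of them. With $L$ labels, our learner attains the factor $(1-\varepsilon/L)/(1-\varepsilon)$ without knowing $\varepsilon$. This factor is optimal for every $\varepsilon$ when $L=2$, and for every $\varepsilon\ge1/\sqrt{2L}$ in general. At the old factor, the same learner has rate $1/m$ up to logarithms, with no assumption on label noise. For candidate sets of bounded size and known $\varepsilon$, we obtain an improved factor that does not depend on $L$.

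**Keywords:** partial labels, ambiguity degree, agnostic learning, generalization bounds, randomized classifiers

## 1. Introduction

In partially labeled classification, each training input comes with a bag of labels that contains the correct one. A captioned photograph is the usual example: the caption lists the people shown but does not attach names to faces. Cour et al. (2011) measured the difficulty of this problem by the ambiguity degree $\varepsilon$, the largest probability with which a given wrong label enters the bag. Their Proposition 1 bounds the true error of a classifier by $1/(1-\varepsilon)$ times the probability that it predicts outside the bag, and their Proposition 8 turns this into a generalization bound. If $R^*$ is the best true error in the class, their approach guarantees error at most

$$\frac{1}{1-\varepsilon}\Big(R^*+O(m^{-1/2})\Big).\tag{1}$$

Since Proposition 1 is tight, one might expect the factor in (1) to be the unavoidable cost of ambiguity. Suppose, however, that two names accompany a face equally often. Committing to one risks the whole gap between the better and the worse name, while randomizing risks half of it. The difficulty is to randomize correctly at unseen inputs, with many labels, and without knowing $\varepsilon$. We obtain the following results.

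- **A smaller factor.** One learner, which does not use $\varepsilon$, replaces the factor in (1) by $(1-\varepsilon/L)/(1-\varepsilon)$ for all $\varepsilon$ at once. It applies to finite classes, classes of finite Natarajan dimension, and linear classes with a margin.
- **A faster rate.** At the factor $1/(1-\varepsilon)$, the remainder of this learner is $\tilde O(1/m)$.
- **Small bags.** For bags of at most $k$ labels and known $\varepsilon$, the number $L$ in the factor can be replaced by $\lceil k/\varepsilon\rceil$, and by $k$ when $\varepsilon$ is large. For pairs of names and $\varepsilon=0.8$, the factor drops from $5$ to the optimal value $3$, whatever the number of names.
- **Lower bounds.** The new factor is exactly optimal in a range that includes all $\varepsilon\ge1/\sqrt{2L}$, and we bracket the optimum elsewhere. A learner that returns a member of the class cannot improve either part of (1).

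Section 2 discusses earlier work. Section 3 reduces the comparison of true losses to two observable tests. Section 4 shows how to pass these tests from data and derives the generalization bounds. Section 5 gives lower bounds, and Section 6 treats computation. Proofs are collected in Appendix B.

## 2. Related Work

### 2.1 Learning From Partial Labels

Liu and Dietterich (2014) bound the sample complexity of partial loss minimization when $R^*=0$, and Wang et al. (2020) extend the analysis to general indirect supervision. Feng et al. (2020) obtain consistency from a model of how bags are generated. Cabannes et al. (2021) obtain exponential rates when labels are deterministic and classes are separated. Wang et al. (2026) give a recent account of the area. We assume only a bound on the ambiguity degree. Under that assumption alone, we know of no earlier factor below $1/(1-\varepsilon)$.

### 2.2 Randomized Prediction

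The benefit of randomizing when the data cannot identify the best action is well known in treatment choice (Manski, 2007). The closest work in learning theory is that of Cesa-Bianchi et al. (1999) and Blanc (2026), where randomized hypotheses reduce the error of binary classification under malicious noise. We follow Blanc's plan of bounding the hidden error by an observable quantity and then applying the minimax theorem. Blanc also trades a slightly larger constant for a fast rate, as Bousquet and Zhivotovskiy (2019) trade abstention for one. The new ingredients here are tests that do not involve $\varepsilon$, the proof that they can be passed with the sharp constant for every $L$ (Proposition 2), and the matching distributions (Lemma 9).

### 2.3 Aggregation of Tests

Our algorithm is a multiplicative weights form of approachability (Blackwell, 1956), as used for omniprediction by Okoroafor et al. (2025). Second-order updates go back to Cesa-Bianchi et al. (2007), and Okoroafor (2026) combines such corrections with approachability and a grid of learning rates. Lemma 4 is a variant of these techniques, which we prove in the form we need.

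## 3. Formulation

Let $X\in\mathcal X$ be the input, $Y\in\{1,\dots,L\}$ its label, and $\mathbf Z\not\ni Y$ a set of extra labels. The learner sees independent copies of $(X,\mathbf Y)$, where $\mathbf Y=\{Y\}\cup\mathbf Z$. Throughout, $L\ge2$ and $0<\varepsilon<1$. A distribution $P$ is *$\varepsilon$-ambiguous* if $P(b\in\mathbf Z\mid X,Y)\le\varepsilon$ almost surely for every label $b$.

A randomized classifier $p$ maps inputs to the probability simplex $\Delta_L$. For such a classifier, and for an ordinary classifier $h$, put

$$R(p)=\mathbb E_P[1-p_Y(X)],\qquad R(h)=P(h(X)\ne Y),\qquad R_A(h)=P(h(X)\notin\mathbf Y).$$

Clearly $R_A(h)\le R(h)$. Given a class $\mathcal H$, we write

$$R^*=\inf_{h\in\mathcal H}R(h),\qquad \beta=1-\frac1L,\qquad c_j=\frac{1-\varepsilon/j}{1-\varepsilon}.$$

Note that $c_L=1+\beta\varepsilon/(1-\varepsilon)$.

### 3.1 Comparing True Losses Through Observable Tests

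We bound the difference of two true losses directly. In doing so we use the fact that the number of extra labels, $|\mathbf Y|-1$, is observed.

For a bag $\mathbf y$, let $\ell_b=\mathbb 1(b\notin\mathbf y)$. A *decision* is a pair $\theta=(p,\lambda)$ in $\Theta=\Delta_L\times[-1/L,1/L]^L$. With $\nu_{ab}=(p_b-\mathbb 1(a=b)-\lambda_a)_+$, define for each label $a$

$$
\begin{aligned}
u_a(\theta,\mathbf y)&=\textstyle\sum_b p_b\ell_b+\lambda_a(|\mathbf y|-1)-\ell_a,\\
v_a(\theta,\mathbf y)&=\textstyle\sum_b\nu_{ab}\ell_b-\beta\ell_a,\\
s_a(\theta,\mathbf y)&=\textstyle\sum_b p_b\ell_b+|\lambda_a|(|\mathbf y|-1)+\sum_b\nu_{ab}\ell_b+\ell_a.
\end{aligned}\tag{2}
$$

The tests are $u_a$ and $v_a$, and $s_a$ bounds their size. None of these functions depends on $\varepsilon$.

**Proposition 1 (Excess loss bound via tests)** *For every $\varepsilon$-ambiguous $P$, classifier $h$ and measurable $\theta(\cdot)=(p(\cdot),\lambda(\cdot))$,*

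$$R(p)\le R(h)+\frac{\beta\varepsilon}{1-\varepsilon}R_A(h)+\mathbb E_P[u_{h(X)}(\theta(X),\mathbf Y)]+\frac{\varepsilon}{1-\varepsilon}\mathbb E_P[v_{h(X)}(\theta(X),\mathbf Y)].$$

If both tests have nonpositive mean, we therefore get $R(p)\le c_LR(h)$.

### 3.2 Passing the Tests at a Single Input

The central step is that one decision can pass the tests of all labels together.

**Proposition 2 (Simultaneous feasibility)** *For every distribution $Q$ on nonempty bags there is $\theta\in\Theta$ such that, for all labels $a$,*

$$\mathbb E_Q[u_a]\le0,\qquad \mathbb E_Q[v_a]\le0,\qquad \mathbb E_Q[s_a]\le5\,\mathbb E_Q[\ell_a].\tag{3}$$

## 4. A Convex Learning Formulation

The decision in Proposition 2 depends on the law of the bag at the given input, which we cannot hope to estimate. Convexity lets us do without it.

### 4.1 Passing the Tests From Data

**Definition 3 (Test system)** *A test system on a family $\mathcal B$ of bags consists of a compact convex set $\Theta$ and functions $u_a,v_a,s_a$ on $\Theta\times\mathcal B$ that are continuous and convex in $\theta$. We require that $|u_a|,|v_a|\le\min(2,s_a)$, that $\ell_a\le s_a$, and that every distribution $Q$ on $\mathcal B$ admits a $\theta$ satisfying (3).*

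The functions (2) form a test system, by Proposition 2 and the bounds $|\lambda_a|(|\mathbf y|-1)\le1$ and $\sum_b\nu_{ab}\le2$.

For a class of $N$ classifiers, sample size $m$ and $\delta\in(0,1)$, set

$$W=2N(1+\lceil\log_2m\rceil),\qquad\Lambda=\log\frac W\delta,\qquad \mathcal E(\rho)=28\sqrt{\frac{\rho\Lambda}{m}}+\frac{120\Lambda}{m}.$$

**Lemma 4 (Aggregation)** *Fix a test system, and suppose $\mathbf Y\in\mathcal B$ almost surely. Algorithm 1 in Appendix A produces maps $\theta_1,\dots,\theta_m:\mathcal X\to\Theta$ such that, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $g\in\{u,v\}$,*

$$\frac1m\sum_{t=1}^m\mathbb E_P[g_{h(X)}(\theta_t(X),\mathbf Y)]\le\mathcal E(R_A(h)).$$

### 4.2 Generalization Bounds

Let $\hat p$ be the average of the $p$-components of $\theta_1,\dots,\theta_m$. The following is our main result.

**Proposition 5 (Generalization bound on true loss)** *Run Algorithm 1 with the tests (2) on a class of $N$ classifiers. It uses neither $\varepsilon$ nor $\delta$. For every $\varepsilon$-ambiguous $P$, with probability at least $1-\delta$, both of the following hold:*

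$$R(\hat p)\le\frac{1-\varepsilon/L}{1-\varepsilon}\,R^*+\frac{1}{1-\varepsilon}\left(28\sqrt{\frac{R^*\Lambda}{m}}+\frac{120\Lambda}{m}\right),\tag{4}$$

$$R(\hat p)\le\frac{1}{1-\varepsilon}\left(R^*+\frac{256\,L\,\Lambda}{\varepsilon m}\right).\tag{5}$$

Infinite classes reduce to finite ones in a standard way, under the usual measurability conventions. Below, $C$ is an absolute constant.

**Corollary 6 (Infinite classes)** *In each of the following cases, a learner that uses $2m$ examples and does not know $\varepsilon$ satisfies (4) and (5) with probability at least $1-\delta$.*

*(a) The class has Natarajan dimension $d\ge1$, and $\Lambda=C(d\log(mL)+\log(1/\delta))$.*

*(b) The classifiers maximize scores $\mathbf w_a\cdot\mathbf f(x)$, where $\|\mathbf w_a\|_2\le B$ and $\|\mathbf f(x)\|_2\le1$. For a given margin $0<\gamma\le B$, we take $\Lambda=CL(B/\gamma)^2\log^2(mL/\delta)$ and replace $R^*$ by*

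$$R^*_\gamma=\inf_{\mathbf w}P\Big(\mathbf w_Y\cdot\mathbf f(X)\le\gamma+\max_{a\ne Y}\mathbf w_a\cdot\mathbf f(X)\Big).$$

Part (b) concerns the function class in Proposition 8 of Cour et al. (2011). Their inequality also serves as a computable error certificate for a given classifier. Our bounds do not replace that use. They improve the guarantee relative to the best classifier.

Randomness at prediction time can be removed when inputs are diffuse, as Blanc (2026) observes in his setting. Partition $\mathcal X$ into countably many cells of probability at most $\zeta$. Draw one uniform random number per cell, and use it to sample from $\hat p(x)$ throughout the cell. By Hoeffding's inequality, the resulting deterministic classifier has error at most $R(\hat p)+\sqrt{\zeta\log(1/\delta)/2}$ with probability at least $1-\delta$.

### 4.3 Small Bags

In naming tasks, bags are much smaller than the label set. The gain then does not shrink as $L$ grows.

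**Proposition 7 (Bounded bag size)** *Let $\varepsilon$ and $k\ge2$ be known, and let $j\ge2$ be an integer with*

$$\varepsilon(j^2+k-1)\ge kj,$$

*for example $j=\lceil k/\varepsilon\rceil$. There is a test system for which Algorithm 1 satisfies (4) and (5) with $j$ in place of $L$, on all $\varepsilon$-ambiguous distributions with $|\mathbf Y|\le k$. The same replacement is valid in Corollary 6, with $\Lambda$ unchanged.*

## 5. Lower Bounds

### 5.1 Indistinguishable Distributions

For an integer $j\ge2$, put

$$q=\frac{(j-1)(1-\varepsilon)}{j-\varepsilon},\qquad\mu=j(1-q).\tag{6}$$

Write $\{\cdot\}$ for the fractional part. We call $j$ *regular* for $\varepsilon$ if $\varepsilon\mu q\ge\{\mu\}(1-\{\mu\})$. This condition allows an integer bag size to have mean $\mu$ and variance $\varepsilon\mu q$.

**Lemma 8** *The integer $j$ is regular if $\varepsilon\ge1/\sqrt{2j}$ or if $\{(j-1)\varepsilon\}\le\varepsilon$.*

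The second condition always holds for $j=2$. It also holds when $(j-1)\varepsilon$ is an integer, as it is when a fixed number of extra labels is drawn uniformly.

**Lemma 9** *Let $j$ be regular, let $2\le k\le j$, and suppose $\varepsilon j(j-2)\le(k-1)j-k$, which is automatic for $k=j$. There are $\varepsilon$-ambiguous laws $P^1,\dots,P^j$ of $(Y,\mathbf Y)$ on the labels $1,\dots,j$, with $|\mathbf Y|\le k$, that give $\mathbf Y$ the same distribution. Under $P^a$, we have $Y=a$ exactly when $a\in\mathbf Y$. Label $a$ has error $q$, and each of the other $j-1$ labels has error $q/(1-\varepsilon)$.*

### 5.2 The Optimal Factor

Let $c^*(L,k,\varepsilon)$ be the infimum of the numbers $c$ for which every finite class has a learner satisfying

$$\limsup_{m\to\infty}\ \sup_P\big(\mathbb E[R(\hat p)]-cR^*\big)\le0.$$

The supremum is over $\varepsilon$-ambiguous distributions with $L$ labels and $|\mathbf Y|\le k$. The learner may know $\varepsilon$ and may return any randomized classifier.

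**Proposition 10 (Optimal factor)**

*(a) If $L$ is regular, then $c^*(L,L,\varepsilon)=c_L$.*

*(b) For all $L$ and $\varepsilon$, we have $c_j\le c^*(L,L,\varepsilon)\le c_L$ for some integer $j\ge\max(2,L-1/\varepsilon)$.*

*(c) If $2\le k\le L$ and $\varepsilon\ge k^2/(k^2+k-1)$, then $c^*(L,k,\varepsilon)=c_k$.*

*(d) If $k\ge3$ and $j=1+\lceil(k-2)/\varepsilon\rceil\le L$, then $c_j\le c^*(L,k,\varepsilon)\le c_{\lceil k/\varepsilon\rceil}$.*

In case (a), knowing $\varepsilon$ thus does not improve the factor.

### 5.3 The Remainder

**Proposition 11 (Rate lower bound)** *Let $L$ be regular, and define $q$ by (6) with $j=L$. Suppose $N\ge(144m)^2$ and $(\log N)/m\le\rho\le q/2$. There is a class of $N$ classifiers such that, for every learner using $m$ examples, some $\varepsilon$-ambiguous distribution has $R^*=\rho$ and*

$$\mathbb E[R(\hat p)]\ge c_LR^*+\frac1{8(1-\varepsilon)}\sqrt{\frac{\varepsilon R^*\log N}{m}}.$$

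For $L\ge16$, $N=(144m)^2$ and large $m$, the choice $\rho=L^2\log N/(256\varepsilon m)$ gives

$$\mathbb E[R(\hat p)]\ge\frac1{1-\varepsilon}\left(R^*+\frac{L\log N}{256\,m}\right).$$

In these regimes, for $\varepsilon\ge1/2$, the remainders in (4) and (5) are therefore optimal up to absolute constants. Finally, neither bound is possible for a learner that must return a member of $\mathcal H$, such as a minimizer of the partial loss.

**Proposition 12 (Learners confined to the class)** *Let $\mathcal H$ consist of the constant classifiers $1$ and $2$. For every $m$ and every learner returning $\hat h\in\mathcal H$, there is an $\varepsilon$-ambiguous distribution with $|\mathbf Y|\le2$ and $R^*\ge(1-\varepsilon)/3$ such that, with probability at least $1/4$,*

$$R(\hat h)=\frac{R^*}{1-\varepsilon}+\frac1{3\sqrt m}.$$

## 6. Algorithms

Each training step of Algorithm 1 solves the feasibility problem (7) at the current input. For the tests (2), replace $\nu_{ab}$ and $|\lambda_a|$ by variables that bound them from above. The multipliers $\phi$ are nondecreasing in these quantities, so (7) becomes a linear program in $O(L^2)$ variables. The tests of Proposition 7 are already linear. There is one constraint per bag, but it is affine in $(\ell_1,\dots,\ell_L)$, so a most violated constraint is found by sorting $L$ coefficients.

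To predict, draw $t$ uniformly, solve (7) at the new input with the weights of round $t$, and sample from the resulting $p$. The weight updates take time linear in $N$. The method is thus not polynomial time for the linear classes of Corollary 6, whose finite approximations are exponentially large.

## 7. Conclusion

The factor $1/(1-\varepsilon)$ includes a cost of committing to one classifier in the class. Randomization lowers it to $(1-\varepsilon/L)/(1-\varepsilon)$ without knowledge of $\varepsilon$, and the saving can be exchanged for a fast rate. We have not determined the exact factor when $L$ is not regular, or for bounded bags at general $\varepsilon$. Proposition 10 gives two-sided bounds for these problems.

## Appendix A. The Learning Algorithm

Let $\mathcal T=\{2^{-i}:0\le i\le\lceil\log_2m\rceil\}$. For a label $a$, a test $g\in\{u,v\}$ and $\tau\in\mathcal T$, define

$$\phi_{a,g,\tau}(\theta,\mathbf y)=1+\frac{\tau}{60}\big(g_a(\theta,\mathbf y)-\tau\ell_a\big)+\frac{\tau^2}{300}s_a(\theta,\mathbf y).$$

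**Algorithm 1**

1. Set $w_1(h,g,\tau)=1$ for each of the $W$ triples in $\mathcal H\times\{u,v\}\times\mathcal T$.
2. For $t=1,\dots,m$:
   - For any input $x$, let $\theta_t(x)$ be a decision $\theta$, chosen by a fixed rule, such that
   $$\sum_{h,g,\tau}w_t(h,g,\tau)\big(\phi_{h(x),g,\tau}(\theta,\mathbf y)-1\big)\le0\quad\text{for all }\mathbf y\in\mathcal B.\tag{7}$$
   - Read $(x_t,\mathbf y_t)$ and set $w_{t+1}(h,g,\tau)=w_t(h,g,\tau)\,\phi_{h(x_t),g,\tau}(\theta_t(x_t),\mathbf y_t)$.
3. Return $\hat p=\frac1m\sum_tp_t$, where $p_t$ is the $p$-component of $\theta_t$.

Inputs enter (7) only through the finitely many vectors $(h(x))_{h\in\mathcal H}$, so these choices are measurable.

## Appendix B. Proofs

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), abbreviated KKM. Let $C_a$, $a\in U$, be closed subsets of the simplex on a finite set $U$. If every $p$ lies in some $C_a$ with $p_a>0$, then the sets $C_a$ have a common point.

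**Proof of Proposition 1.** Condition on $X=x$ and let $a=h(x)$. Put

$$e_b=P(Y\ne b\mid x),\qquad q_b=P(b\notin\mathbf Y\mid x),\qquad z_b=P(b\in\mathbf Z\mid x)=e_b-q_b.$$

Since $z_b\le\varepsilon e_b$, we have $0\le z_b\le\frac{\varepsilon}{1-\varepsilon}q_b$. Also $\sum_bz_b=\mathbb E[|\mathbf Y|-1\mid x]$. Hence

$$
\begin{aligned}
\sum_bp_be_b-e_a&=\mathbb E[u_a\mid x]+\sum_b\big(p_b-\mathbb 1(a=b)-\lambda_a\big)z_b\\
&\le\mathbb E[u_a\mid x]+\frac{\varepsilon}{1-\varepsilon}\sum_b\nu_{ab}q_b.
\end{aligned}
$$

The last sum equals $\mathbb E[v_a\mid x]+\beta q_a$. Integrate over $x$. ∎

**Proof of Proposition 2.** The expectations in (3) depend on $Q$ only through $q_b=\mathbb E_Q[\ell_b]$ and

$$T=\mathbb E_Q|\mathbf Y|-1=L-1-\sum_bq_b.$$

We prove the resulting inequalities for all $q\in[0,1]^L$ with $T\ge0$. By continuity and compactness of $\Theta$, we may assume $T>0$ and $q_1=\min_bq_b>0$.

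Let $U=\{b:q_b\le q_1+T\}$. For $p$ supported on $U$, put

$$M=\sum_bp_bq_b,\qquad\lambda_a=\frac{q_a-M}{T},\qquad F_a=\sum_b\big(p_b-\mathbb 1(a=b)-\lambda_a\big)_+q_b.$$

This choice makes $\mathbb E_Q[u_a]=0$. We enforce $|\lambda_a|\le1/L$ in Step 3. For $a\in U$ we have $M-q_a\le(1-p_a)T$, so the term $b=a$ of $F_a$ vanishes.

We first find $p$ with $F_a\le\beta q_a$ for all $a\in U$. By KKM, it suffices to rule out a $p$ with support $J\subseteq U$ such that $F_a>\beta q_a$ for all $a\in J$. Suppose there is one.

*Step 1: summing the violations.* Put $\pi_b=p_bq_b$ and $d_b=M/L-\pi_b$ for all $L$ labels. Then $\sum_bd_b=0$, so $\sum_b\pi_bd_b=-\sum_bd_b^2$. Since $q_a=M+T\lambda_a$, the violation at $a\in J$ reads

$$\pi_a+\sum_{b\ne a}\min(p_b,\lambda_a)q_b+\beta T\lambda_a<\frac ML.\tag{8}$$

With $D_a=\sum_{b\ne a}q_b+\beta T$, this is equivalent to

$$\lambda_aD_a<d_a+\sum_{b\ne a}(\lambda_a-p_b)_+q_b.$$

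Multiply by $\pi_a>0$ and sum over $J$:

$$\sum_ap_a\lambda_aq_aD_a<\sum_b(I_b-d_b^2),\qquad I_b=q_b\sum_{a\in J\setminus\{b\}}\pi_a(\lambda_a-p_b)_+.\tag{9}$$

Because $\sum_ap_a\lambda_a=0$, the left side is the covariance of $\lambda_a$ and $q_aD_a$ under $p$. It equals

$$\frac1T\sum_{a<a'}p_ap_{a'}(q_a-q_{a'})^2\Big(\beta T+\sum_{b\ne a,a'}q_b\Big)\ge0.$$

We will contradict (9) by showing that $I_b\le d_b^2$ for every $b$.

*Step 2: bounding $I_b$.* Fix $b$ and let $A=\{a\in J\setminus\{b\}:\lambda_a>p_b\}$. We may assume $A\ne\emptyset$. Then $I_b\le\sum_{a\in A}\pi_a\lambda_a$.

Choose $b^*\in J$ with $\pi_{b^*}\ge M/L$. For $a\in A$, all terms on the left of (8) are nonnegative, and they include $\pi_a$ and $\pi_b$. It follows that $b^*\notin A\cup\{b\}$ and that $\min(p_{b^*},\lambda_a)=\lambda_a$. Therefore

$$\pi_a+\sum_{a'\in A\setminus\{a\}}\min(p_{a'},\lambda_a)q_{a'}+\lambda_a(q_{b^*}+\beta T)<d_b\qquad(a\in A).\tag{10}$$

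Next, every nonempty $V\subseteq U$ satisfies

$$\Gamma(V):=\sum_{a\in V}q_a+\beta T\ge\frac{\beta|V|}2.\tag{11}$$

Indeed, $T+\sum_{a\in V}q_a=L-1-\sum_{a\notin V}q_a\ge|V|-1$, which proves (11) when $|V|\ge2$. If $V=\{a\}$, choose another $a'\in U$, which is possible because $A\cup\{b^*\}\subseteq U$. Since $q_{a'}\le q_a+T$, we get $2(q_a+T)\ge q_a+q_{a'}+T\ge1$, and (11) follows.

Let $\bar\lambda=\max_{a\in A}\lambda_a$. Split $A$ into $A_1=\{a\in A:p_a>\bar\lambda\}$ and $A_0=A\setminus A_1$, and let $n=|A_1|$. We use the fact that $y,z\ge0$ and $y+\Gamma z\le d$ imply $yz\le d^2/(4\Gamma)$.

For $a\in A_1$, (10) gives $\pi_a+\lambda_a\Gamma\big((A_1\setminus\{a\})\cup\{b^*\}\big)<d_b$. The set here has $n$ elements, so $\pi_a\lambda_a\le d_b^2/(2\beta n)$. Hence

$$\sum_{a\in A_1}\pi_a\lambda_a\le\frac{d_b^2}{2\beta}.$$

Now apply (10) at a label $a$ attaining $\bar\lambda$, and use $\pi_a\ge\min(p_a,\bar\lambda)q_a$ for that label. This gives $\sum_{a\in A_0}\pi_a+\bar\lambda\,\Gamma(A_1\cup\{b^*\})<d_b$, so

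$$\sum_{a\in A_0}\pi_a\lambda_a\le\frac{d_b^2}{2\beta(n+1)}.$$

If $A_0$ or $A_1$ is empty, then $I_b\le d_b^2/(2\beta)\le d_b^2$. Otherwise $n\ge1$, and $L\ge4$ because $\{b\}$, $\{b^*\}$, $A_0$ and $A_1$ are disjoint. In that case $I_b\le3d_b^2/(4\beta)\le d_b^2$. This contradicts (9), so the required $p$ exists.

*Step 3: the range of $\lambda$.* For this $p$ we have $\lambda_1\le0$, and $F_1\le\beta q_1$ reads

$$\sum_{b\ne1}(p_b+|\lambda_1|)q_b\le\beta q_1.$$

Consequently $M\le2q_1$ and $|\lambda_1|\le\beta/(L-1)=1/L$. Thus $\lambda_a\ge\lambda_1\ge-1/L$ for all $a$, and $\lambda_a>\lambda_1+1\ge1/L$ for $a\notin U$.

Replace each $\lambda_a>1/L$ by $1/L$. This keeps $\mathbb E_Q[u_a]\le0$. For each replaced value we have $q_a>M$, so now

$$F_a\le\sum_b(p_b-1/L)_+q_b\le\beta M\le\beta q_a.$$

Hence $\mathbb E_Q[v_a]\le0$ for every label. Finally, $|\lambda_a|T\le|q_a-M|\le q_a$, which gives $\mathbb E_Q[s_a]=M+|\lambda_a|T+F_a+q_a\le5q_a$. ∎

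**Proof of Lemma 4.** Write $\xi=\frac{\tau}{60}(g_a-\tau\ell_a)$. Since $|g_a-\tau\ell_a|\le\min(3,2s_a)$, we have $|\xi|\le1/20$ and $2\xi^2\le\tau^2s_a/300$. Thus

$$\phi_{a,g,\tau}\ge1+\xi+2\xi^2\ge\frac1{1-\xi}>0,\tag{12}$$

and all weights are positive.

For any $Q$, a decision satisfying (3) has $\mathbb E_Q[\phi_{a,g,\tau}]\le1$ for all $a,g,\tau$. The $Q$-expectation of the left side of (7) is continuous, convex in $\theta$ and linear in $Q$, and both variables range over compact convex sets. The minimax theorem therefore shows that (7) is feasible.

By (7), the total weight never increases, so each final weight is at most $W$. Fix a triple $(h,g,\tau)$. Let $\xi_t$ be the value of $\xi$ in round $t$, and let $\bar\xi_t$ be its conditional mean given the earlier examples. By (12), $\prod_t(1-\xi_t)\ge1/W$.

Since $(1-\bar\xi_t)e^{\bar\xi_t}\le1$, the partial products of $(1-\xi_t)e^{\bar\xi_t}$ form a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $W/\delta$ for every triple. On this event $\sum_t\bar\xi_t\le\log(W^2/\delta)\le2\Lambda$, that is,

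$$\frac1m\sum_t\mathbb E_P[g_{h(X)}(\theta_t(X),\mathbf Y)]\le\tau\rho+\frac r\tau,\qquad\rho=R_A(h),\quad r=\frac{120\Lambda}m.$$

If $\rho\le r$, take $\tau=1$ to get at most $\sqrt{\rho r}+r$. Otherwise $1/m\le\sqrt{r/\rho}<1$, so some $\tau\in\mathcal T$ lies between $\sqrt{r/\rho}$ and $2\sqrt{r/\rho}$. It gives at most $\frac52\sqrt{\rho r}$. Both bounds are at most $\mathcal E(\rho)$. ∎

**Proof of Proposition 5.** Apply Proposition 1 to each $\theta_t$, average over $t$, and use Lemma 4. For every $h\in\mathcal H$,

$$R(\hat p)\le R(h)+\frac{\beta\varepsilon}{1-\varepsilon}R_A(h)+\frac{\mathcal E(R_A(h))}{1-\varepsilon}.$$

Taking the best $h$ and using $R_A(h)\le R(h)$ proves (4). Then (5) follows from

$$28\sqrt{\frac{R^*\Lambda}m}\le\frac{\varepsilon R^*}L+\frac{196L\Lambda}{\varepsilon m}\qquad\text{and}\qquad120\le\frac{60L}\varepsilon.\qquad∎$$

**Proof of Corollary 6.** (a) By Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4), the class induces at most $\Pi(s)=(sL^2)^d$ labelings of any $s$ inputs. Form $\mathcal H_0$ by keeping one classifier for each labeling of the first $m$ inputs. Run Algorithm 1 on $\mathcal H_0$ with the other $m$ examples.

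Fix $h$ with $R(h)\le R^*+1/m$. For $\alpha\ge8/m$, the double sampling bound (Blumer et al., 1989) says that some set $\{x:h'(x)\ne h(x)\}$, $h'\in\mathcal H$, of probability above $\alpha$ misses all $m$ inputs with probability at most $2\Pi(2m)2^{-\alpha m/2}$. So, with probability at least $1-\delta/2$, the class $\mathcal H_0$ contains a classifier of error

$$R^*+O\!\left(\frac{d\log(mL)+\log(1/\delta)}m\right).$$

Substitute this into (4) at confidence $\delta/2$. Subadditivity of the square root absorbs the extra terms into $C$, and (5) follows from (4) as before.

(b) Let $A$ be a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries. For vectors $\mathbf v,\mathbf v'$ of norm at most one and $0<\alpha\le1/2$, we have $|A\mathbf v\cdot A\mathbf v'-\mathbf v\cdot\mathbf v'|\le\alpha$ except with probability $4e^{-n\alpha^2/8}$ (Arriaga and Vempala, 2006). Take $\alpha=\gamma/(2B)$ and $n=\lceil32(B/\gamma)^2\log(8Lm/\delta)\rceil$.

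Fix weights whose margin error is within $1/m$ of $R^*_\gamma$. By a union bound over labels and Markov's inequality, with probability at least $1-\delta/2$ the projection changes all their scores by at most $\gamma/2$, outside a set of inputs of probability $1/m$. Some linear classifier on $A\mathbf f(x)$ then has error at most $R^*_\gamma+2/m$.

Break ties by index. The labeling of $s$ projected inputs is determined by the signs of $s\binom L2$ linear forms in $Ln$ variables. An arrangement of $K$ hyperplanes in $\mathbb R^D$ has at most $(2K+1)^D$ faces, so there are at most $(sL^2)^{Ln}$ labelings. The proof of (a) applies with $d=Ln$ and confidence $\delta/2$. ∎

**Proof of Proposition 7.** Let $\mathcal B$ consist of the nonempty bags of size at most $k$. A decision is now $\theta=(p,\omega)$, with $p\in\Delta_L$ and $0\le\omega_{ab}\le p_b$. Define

$$r_a=(1-\varepsilon)\Big(1-\sum_b\omega_{ab}\Big)+\sum_{b\ne a}\omega_{ab}\ell_b+(1-\varepsilon)\omega_{aa}\ell_a\in[0,1],$$

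and set $u_a=v_a=r_a-(1-\varepsilon/j)\ell_a$ and $s_a=r_a+\ell_a$. These functions are affine in $\theta$ and obey the size bounds of Definition 3. For (3), it suffices to arrange $\mathbb E_Q[u_a]\le0$, since then $\mathbb E_Q[s_a]\le2\mathbb E_Q[\ell_a]$.

Let $q_b=\mathbb E_Q[\ell_b]$ and $U=\{b:c_jq_b<1\}$. Each $b\in U$ satisfies

$$1-q_b>\frac{\varepsilon(j-1)}{j-\varepsilon}\ge\frac k{j+1},$$

where the second inequality is the hypothesis on $j$. As $\sum_b(1-q_b)\le k$, we get $|U|\le j$.

For $a\notin U$, take $\omega_{ab}=0$ for all $b$. Then $\mathbb E_Q[u_a]=(1-\varepsilon)(1-c_jq_a)\le0$. If $U$ is empty, we are done. Otherwise take $p$ supported on $U$, and $\omega_{ab}=p_b$ for $a\in U$. With $M=\sum_bp_bq_b$,

$$\mathbb E_Q[u_a]=M-\varepsilon p_aq_a-(1-\varepsilon/j)q_a\qquad(a\in U).$$

If $M=0$, all these values are nonpositive. If $M>0$, use $\sum_a(p_aq_a)^2\ge M^2/j$ and $\sum_ap_aq_a^2\ge M^2$ to get $\sum_ap_aq_a\mathbb E_Q[u_a]\le0$. In either case some label in the support of $p$ passes its test. By KKM, one $p$ passes all the tests for $a\in U$, so we have a test system.

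Now condition on $x$, with the notation in the proof of Proposition 1. Using $e_b\le1$ and $(1-\varepsilon)e_b\le q_b$,

$$(1-\varepsilon)\sum_bp_be_b\le(1-\varepsilon)\Big(1-\sum_b\omega_{ab}\Big)+\sum_{b\ne a}\omega_{ab}q_b+(1-\varepsilon)\omega_{aa}e_a.$$

Subtract $(1-\varepsilon/j)e_a$ from both sides. The coefficient of $e_a$ on the right becomes negative, so we may replace $e_a$ there by $q_a\le e_a$. Integrating gives

$$(1-\varepsilon)R(p)-(1-\varepsilon/j)R(h)\le\mathbb E_P[u_{h(X)}(\theta(X),\mathbf Y)].$$

Lemma 4 yields (4) with $j$ in place of $L$. The derivations of (5) and Corollary 6 are unchanged. ∎

**Proof of Lemma 8.** From (6),

$$\mu=1+(j-1)\varepsilon-\varepsilon q,\qquad\mu(1-\varepsilon/j)=1+(j-2)\varepsilon,\qquad\max(1,j\varepsilon)<\mu<j.\tag{13}$$

If $\mu\ge j-1$, regularity reduces to $\varepsilon\mu/j\ge\mu-j+1$, which holds by the second identity. So assume $\mu<j-1$. Then $j\ge3$ and $q>1/j$, hence $\mu q\ge\max(q,1-q)$.

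If $\{(j-1)\varepsilon\}\le\varepsilon$, the first identity puts $\mu$ within $\varepsilon\max(q,1-q)\le\varepsilon\mu q$ of an integer. The distance from $\mu$ to the nearest integer is at least $\{\mu\}(1-\{\mu\})$, so $j$ is regular.

If $\varepsilon\ge1/\sqrt{2j}$, we show that $\varepsilon\mu q\ge1/4$. For $\mu\le j/2$ we have $q\ge1/2$, so $\varepsilon\mu q\ge j\varepsilon^2/2\ge1/4$. For $j/2<\mu<j-1$ we have $\varepsilon\mu q\ge\varepsilon(j-1)/j$. When $j=3$, this is at least $2/(3\sqrt6)>1/4$. When $j\ge4$, use $(j-1)\varepsilon\ge\mu-1>j/2-1\ge j/4$. ∎

**Proof of Lemma 9.** By (13),

$$(\mu-1)(k-\mu)-\varepsilon\mu q=\mu\big(k-(j-1)\varepsilon\big)-k=\frac{\varepsilon(j-1)}{j-\varepsilon}\big[(k-1)j-k-\varepsilon j(j-2)\big]\ge0.$$

In particular $\mu<k$. The laws with mean $\mu$ supported on $\lfloor\mu\rfloor,\lceil\mu\rceil$ and on $1,k$ have variances $\{\mu\}(1-\{\mu\})$ and $(\mu-1)(k-\mu)$, respectively. A mixture of them gives a variable $K\in\{1,\dots,k\}$ with mean $\mu$ and variance $\varepsilon\mu q$. By (13), $\mathbb E[K(K-1)]=(j-1)\varepsilon\mu$.

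Draw $\mathbf Y$ uniformly among the subsets of $\{1,\dots,j\}$ of size $K$. Under $P^a$, let $Y=a$ if $a\in\mathbf Y$, and otherwise draw $Y$ uniformly from $\mathbf Y$. Each label is missing from the bag with probability $q$. Thus label $a$ has error $q$, and by symmetry each $b\ne a$ has error $1-q/(j-1)=q/(1-\varepsilon)$.

It remains to check the ambiguity degree. Label $a$ is never extra. For $b\ne a$,

$$P^a(b\in\mathbf Z\mid Y=a)=\frac{\mathbb E[K(K-1)]}{(j-1)\mu}=\varepsilon,\qquad P^a(b\in\mathbf Z\mid Y\ne b)=1-\frac{q}{q/(1-\varepsilon)}=\varepsilon.$$

By symmetry, $P^a(b\in\mathbf Z\mid Y=y)$ takes the same value for all $y\notin\{a,b\}$. The two identities force this value to be $\varepsilon$. ∎

**Proof of Proposition 10.** The upper bounds follow from Propositions 5 and 7 with $\delta=1/m$, taking $j=k$ in part (c).

For the lower bounds, use one input, the constant classifiers, and the laws of Lemma 9. The sample has the same distribution under every $P^a$, and $R^*=q$. Averaged over $a$, each label in $\{1,\dots,j\}$ has error

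$$\frac1j\Big(q+\frac{(j-1)q}{1-\varepsilon}\Big)=c_jq,$$

and every other label has error one. So for every learner and every $m$, some $P^a$ gives expected error at least $c_jR^*$.

It remains to choose $j$. In (a), take $j=L$. In (b), let $n=\lfloor(L-1)\varepsilon\rfloor$, and take $j=2$ if $n=0$ and $j=1+\lceil n/\varepsilon\rceil$ otherwise. Then $L-1/\varepsilon<j\le L$ and $\{(j-1)\varepsilon\}\le\varepsilon$. In (c), take $j=k$, which is regular because $\varepsilon\ge1/2$. In these three cases, apply Lemma 9 with bags of size at most $j$.

In (d), we have $\{(j-1)\varepsilon\}<\varepsilon$, $j\ge k$ and $\varepsilon(j-2)<k-2$. Hence $j$ is regular and $\varepsilon j(j-2)\le(k-2)j\le(k-1)j-k$, so Lemma 9 applies with bags of size at most $k$. ∎

For the last two proofs we perturb the laws of Lemma 9:

$$P^{a,\alpha}=(1-\alpha)P^a+\alpha P^a(\,\cdot\mid Y=a).$$

The law of $\mathbf Z$ given $Y$ is unchanged, so $P^{a,\alpha}$ is $\varepsilon$-ambiguous. The errors of label $a$ and of the other $j-1$ labels are, respectively,

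$$(1-\alpha)q\qquad\text{and}\qquad\frac{(1-\alpha)q}{1-\varepsilon}+\alpha.\tag{14}$$

Relative to the unperturbed law, the bag has density $1-\alpha+\alpha\mathbb 1(a\in\mathbf y)/(1-q)$. The second moment of this density is $1+\alpha^2q/(1-q)$.

**Proof of Proposition 11.** Let $\mathcal X=\{1,\dots,L\}^N\cup\{\star\}$, with classifiers $h_i(x)=x_i$ and $h_i(\star)=1$. Put

$$\alpha=\frac12\sqrt{\frac{\varepsilon\log N}{m\rho}}\le\frac12,\qquad w=\frac{\rho}{(1-\alpha)q}\le1.$$

Under $P_i$, with probability $1-w$ the input is $\star$ and the bag is $\{1\}$. Otherwise $X$ is uniform on the cube and $(Y,\mathbf Y)\sim P^{X_i,\alpha}$.

The two errors in (14) differ by some $G\in[0,\varepsilon+\alpha]$, and the average error of the $L$ labels is $\beta$. Hence, under $P_i$,

$$R(p)=w\big(\beta-G\xi_i(p)\big),\qquad\xi_i(p)=\mathbb E\big[p_{X_i}(X)-1/L\big],$$

where the expectation is uniform over the cube. In particular, $h_i$ has error $\rho$ and the other classifiers have error $w\beta\ge\rho$, so $R^*=\rho$.

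The vector-valued functions $x\mapsto(\mathbb 1(x_i=b)-1/L)_b$ are orthogonal in $L^2$ of the cube and have norm at most one. Bessel's inequality gives $\sum_i\xi_i(p)^2\le1$ for every $p$.

Let $\mathbb E_0$ refer to samples with the same input law and unperturbed bags. This law does not depend on $i$, so some $i$ has $\mathbb E_0[\xi_i(\hat p)^2]\le1/N$. Since $wq\le2\rho$ and $1-q\ge\varepsilon$, the likelihood ratio of the sample under $P_i$ has second moment

$$\Big(1+\frac{w\alpha^2q}{1-q}\Big)^m\le\Big(1+\frac{\log N}{2m}\Big)^m\le\sqrt N.$$

By Cauchy–Schwarz, $\mathbb E_i|\xi_i(\hat p)|\le N^{-1/4}\le1/(12\sqrt m)$. Also $\varepsilon\le2\sqrt m\,\alpha$, so $G\le3\sqrt m\,\alpha$ and $G\,\mathbb E_i|\xi_i(\hat p)|\le\alpha/4\le\beta\alpha/2$.

Finally, $\beta=c_Lq$ gives $w\beta=c_L\rho+w\beta\alpha$. Therefore

$$\mathbb E_i[R(\hat p)]\ge c_L\rho+\frac{w\beta\alpha}2\ge c_L\rho+\frac{c_L\rho\alpha}2.$$

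Substitute $\alpha$ and use $c_L\ge1/(2(1-\varepsilon))$. ∎

**Proof of Proposition 12.** Take $j=2$, so that $q=(1-\varepsilon)/(2-\varepsilon)\le1/2$, and let $\alpha=1/(3\sqrt m)$. Let the input have any fixed law and be independent of the labels. With unperturbed bags, the learner returns some $a\in\{1,2\}$ with probability at most $1/2$.

Under $P^{a,\alpha}$, the sample has $\chi^2$-divergence at most $e^{1/9}-1<1/4$ from the unperturbed sample. Their total variation distance is thus at most $1/4$, so $\hat h\ne a$ with probability at least $1/4$. By (14), $R^*=(1-\alpha)q\ge(1-\varepsilon)/3$, and on this event $R(\hat h)=R^*/(1-\varepsilon)+\alpha$. ∎
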